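# Statistical Consistency of Kernel Canonical Correlation Analysis without Compactness, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Known proofs that kernel canonical correlation analysis (CCA) recovers the canonical functions assume that the normalized cross-covariance operator is compact or has a spectral gap. This paper removes both assumptions. Under a moment condition on the kernels, if the population problem has a solution with positive correlation, the estimates approach the set of solutions in the norm of the reproducing kernel Hilbert space, provided the regularization coefficient satisfies $\varepsilon_n\to0$ and $\liminf\sqrt n\,\varepsilon_n>0$. In this generality the last condition is necessary for every bounded kernel of infinite rank, and hold-out validation among candidates that violate it can be inconsistent.

We then determine what any method can achieve. Consider Borel classes of bounded functions on cubes that contain the smooth functions, and laws with bounded marginal densities whose maximal correlation is positive and attained in these classes. A consistent estimator of the canonical functions exists if and only if each class is covered by countably many compact subsets of $L_2$. Whenever one exists, kernel CCA with a suitable sequence of kernels is consistent. In particular, no estimator is consistent for all laws with finite mutual information and a unique pair of continuous canonical functions.

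**Keywords:** canonical correlation analysis, kernel, consistency, regularization, maximal correlation, Baire category

## 1. Introduction

Nonlinear canonical correlation analysis describes the dependence of two random variables $X$ and $Y$ by functions $f$ and $g$ that maximize the correlation of $f(X)$ and $g(Y)$ (Rényi, 1959; Breiman and Friedman, 1985). Kernel CCA (Akaho, 2001; Bach and Jordan, 2002) searches for these functions in reproducing kernel Hilbert spaces (RKHS), and adds a penalty with coefficient $\varepsilon_n$ to the sample variances.

Fukumizu, Bach and Gretton (2007) proved that the estimated functions converge in $L_2$ if $\varepsilon_n\to0$ and $n^{1/3}\varepsilon_n\to\infty$. Their main hypothesis is that the normalized cross-covariance operator $V_{YX}$ is compact. They asked whether the order $n^{-1/3}$ can be improved, and how the coefficient and the kernel should be chosen.

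Compactness is a substantial restriction. For rich kernels it fails when $X$ and $Y$ share a continuous variable, which is a principal reason for applying CCA, and it fails under tail dependence. Without it, a function can have nearly maximal correlation and still be orthogonal to every maximizer. It is then unclear whether the canonical functions can be estimated by any method.

The purpose of this paper is to settle the consistency problem without this hypothesis. We prove three results.

First, under a moment condition, kernel CCA is consistent in the RKHS norm whenever the population problem has a solution with positive correlation, provided $\varepsilon_n\to0$ and $\liminf\sqrt n\,\varepsilon_n>0$. The solution need not be unique or isolated in the spectrum.

Second, this lower bound on $\varepsilon_n$ is necessary for such a statement, whatever bounded kernel of infinite rank is used. Hold-out validation does not repair a violation.

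Third, we characterize the function classes from which canonical functions can be estimated at all. The result covers analytic (for example, Borel) classes of bounded functions on cubes that contain the smooth functions, with bounded marginal densities. In this setting, *if any estimator is consistent, then so is kernel CCA* with kernels depending on the classes and on $n$. The continuous functions already form too large a class. Thus the universal consistency of nonparametric regression (Stone, 1977) has no counterpart for canonical functions.

The closest earlier work, besides Fukumizu et al. (2007), is that of Leurgans et al. (1993) on CCA for curves. They assume a gap below the first canonical correlation, as do Boente and Kudraszow (2020). Cai and Sun (2011) and Fan and Lian (2016) derive rates in the compact setting under further conditions, and Cupidon et al. (2007) derive limit laws for fixed regularization. We compare the hypotheses in Section 3.

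Section 2 formulates the problem, and Section 3 states the theorems. Section 4 gives examples. The proofs are in Section 5, with a fact on analytic sets deferred to the Appendix.

## 2. Kernel Canonical Correlation Analysis

Hilbert spaces are real and separable. We write $\mathcal N(A)$ and $\mathcal R(A)$ for the null space and range of an operator, and $A[h]=\langle h,Ah\rangle$. The data are $n$ independent copies of $(X,Y)$. A correlation involving a constant variable is defined as zero.

### 2.1 The Population Problem and Its Estimator

Let $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ be RKHS whose measurable kernels satisfy

$$E[k_{\mathcal X}(X,X)^2]<\infty,\qquad E[k_{\mathcal Y}(Y,Y)^2]<\infty. \tag{1}$$

Let $\mathcal H$ be the space of pairs $h=(f,g)$ with $\|h\|^2=\frac12(\|f\|_{\mathcal H_{\mathcal X}}^2+\|g\|_{\mathcal H_{\mathcal Y}}^2)$. Define self-adjoint Hilbert–Schmidt operators $B$ and $C$ by

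$$B[h]=\tfrac12\big(\mathrm{Var}[f(X)]+\mathrm{Var}[g(Y)]\big),\qquad C[h]=\mathrm{Cov}[f(X),g(Y)],$$

and let $\widehat B$ and $\widehat C$ be their sample versions. Almost surely, all four vanish on $\mathcal N(B)$, the pairs of almost surely constant functions. We therefore replace $\mathcal H$ by $\mathcal N(B)^\perp$, so that $B$ is injective.

The kernel canonical correlation is $\rho=\sup\{C[h]:B[h]=1\}$. Put

$$Q=\rho B-C\ge0,\qquad \mathcal S=\mathcal N(Q),\qquad \mathcal M=\{h\in\mathcal S:B[h]=1\},$$

and $\widehat Q=\rho\widehat B-\widehat C$. If $\rho>0$, the inequality of arithmetic and geometric means shows that $\mathcal M$ is exactly the set of pairs with unit variances and correlation $\rho$. So the population problem has a solution if and only if $\dim\mathcal S\ge1$.

For $\varepsilon_n>0$ let $B_n=\widehat B+\varepsilon_nI$. Kernel CCA returns $B_n$-orthonormal solutions $\widehat h_{n,1},\widehat h_{n,2},\dots$ of

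$$\widehat Ch=\lambda B_nh,$$

in decreasing order of $\lambda$, with ties broken measurably. We write $\widehat h_n=(\widehat f_n,\widehat g_n)$ for the first pair. Solutions with $\lambda\ne0$ are unaffected by the restriction to $\mathcal N(B)^\perp$, and satisfy

$$\widehat{\mathrm{Var}}[f(X)]+\varepsilon_n\|f\|_{\mathcal H_{\mathcal X}}^2=\widehat{\mathrm{Var}}[g(Y)]+\varepsilon_n\|g\|_{\mathcal H_{\mathcal Y}}^2=1. \tag{2}$$

This is the estimator studied by Fukumizu et al. (2007).

For a tuple $\mathbf h=(h_1,\dots,h_m)$ write $A[\mathbf h]=\sum_jA[h_j]/j$. By Ky Fan's principle and summation by parts, $\widehat{\mathbf h}_n=(\widehat h_{n,1},\dots,\widehat h_{n,m})$ maximizes $\widehat C[\mathbf h]$ over $B_n$-orthonormal tuples.

Let $\mathcal M_m$ be the set of minimizers of $I[\mathbf h]$ over $B$-orthonormal $m$-tuples in $\mathcal S$. By the same principle, these are the ordered tuples of $m$ leading eigenvectors of the compression of $B$ to $\mathcal S$, scaled to unit variance. We call them the *principal solutions*. In particular, $\mathcal M_1$ is the set of solutions of least norm.

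### 2.2 Estimation over a Class of Functions

To compare kernel CCA with other methods, we need a formulation that involves no kernel. Let $\mathcal X=[0,1]^{d_1}$ and $\mathcal Y=[0,1]^{d_2}$, and let $L_2(\mathcal X)$ and $L_2(\mathcal Y)$ refer to Lebesgue measure. For a law $P$, let $\rho_*(P)$ be the maximal correlation over all functions of finite variance. Let $\mathcal M_*(P)$ be the set of pairs with zero means and unit variances that attain it.

Given $\mathcal F\subset L_2(\mathcal X)$ and $\mathcal G\subset L_2(\mathcal Y)$, let $\mathcal P(\mathcal F,\mathcal G)$ be the set of laws whose marginals have bounded densities and for which

$$\mathrm{Corr}[f(X),g(Y)]=\rho_*(P)>0\quad\text{for some }(f,g)\in\mathcal F\times\mathcal G .$$

An *estimator* is a sequence of measurable maps from samples to $L_2(\mathcal X)\times L_2(\mathcal Y)$. It is *consistent* at $P$ if, after centering, its distance to $\mathcal M_*(P)$ in $L_2(P_X)\times L_2(P_Y)$ tends to zero in probability. No uniformity in $P$ is required.

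Our negative result holds on a much smaller model. Fix a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(t)=o(t^2)$ as $t\to\infty$. Let $\mathcal P_\Phi(\mathcal F,\mathcal G)$ consist of the laws in $\mathcal P(\mathcal F,\mathcal G)$ that have uniform marginals, a joint density $p\ge\frac12$ with $\int\Phi(p)<\infty$, and only one element of $\mathcal M_*(P)$ up to sign.

## 3. Main Theorems

The first theorem gives consistency with no spectral assumption.

**Theorem 1** *Assume Eq. (1), $\rho>0$, $\dim\mathcal S\ge m\ge1$, and $\varepsilon_n\to0$. Distances are taken in the RKHS norm.*

*(a) If $\liminf\sqrt n\,\varepsilon_n>0$, then $\mathrm{dist}(\widehat h_{n,j},\mathcal M)\to0$ in probability for each $j\le m$.*

*(b) If $\sqrt n\,\varepsilon_n\to\infty$, then $\mathrm{dist}(\widehat{\mathbf h}_n,\mathcal M_m)\to0$ in probability. If $\rho=1$, this holds however fast $\varepsilon_n$ tends to zero.*

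*(c) Suppose $\sqrt n\,\varepsilon_n\to c\in(0,\infty)$ and $\mathcal M=\{\pm(f,g)\}$. Let $r_n$ be the sample correlation of $(\widehat f_n(X_i),\widehat g_n(Y_i))_{i\le n}$, and let $f_0,g_0$ be $f,g$ minus their means. Then $\sqrt n(r_n-\rho)$ is asymptotically normal with mean zero and variance*

$$\mathrm{Var}\big[f_0(X)g_0(Y)-\tfrac\rho2\{f_0(X)^2+g_0(Y)^2\}\big].$$

Compared with Theorem 2 of Fukumizu et al. (2007), part (a) drops compactness and simplicity of the largest singular value, and replaces their range condition by the existence of a solution. It also improves $n^{-1/3}$ to $n^{-1/2}$, and $L_2$ convergence to RKHS convergence. For bounded kernels the canonical functions therefore converge uniformly. They state Eq. (1) with first moments, but their proof applies their Lemma 5 to the covariance operators, and that step uses second moments.

Leurgans et al. (1993) work under $\sqrt n\,\varepsilon_n\to\infty$. They require a spectral gap, and conclude that the correlation between the estimated and true variates tends to one. The limit law in part (c) is the one the sample correlation would have if $f$ and $g$ were known.

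The next theorem shows that the condition in part (a) is exact.

**Theorem 2** *Use for both variables a bounded kernel whose RKHS is infinite dimensional, and suppose $\liminf\sqrt n\,\varepsilon_n=0$. Let $(\widetilde f_n,\widetilde g_n)$ be any pair of bounded functions computed measurably from the data and an independent validation sample of size $n$. Suppose its correlation on the validation sample is always at least that of $(\widehat f_n,\widehat g_n)$. Then there is a law with $\rho=\frac12$ and $\mathcal M=\{\pm(f,f)\}$ such that*

$$\limsup_{n\to\infty}\ \Pr\Big(\big|\mathrm{Corr}[\widetilde f_n(X),f(X)]\big|\le0.95\Big)\ge\frac1{16},$$

*where the correlation is over a fresh copy of $X$.*

One may take $(\widetilde f_n,\widetilde g_n)=(\widehat f_n,\widehat g_n)$. Hence, for such a kernel and $\varepsilon_n\to0$, kernel CCA is consistent at every law having a solution with $\rho>0$ if and only if $\liminf\sqrt n\,\varepsilon_n>0$. The condition is the same for the RKHS norm and the $L_2$ norm.

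One may also take the pair chosen by hold-out validation from any finite list of bounded kernels and coefficients that includes the given one. Validation then fails at a law where the rule $\varepsilon_n=n^{-1/2}$ succeeds.

The last theorem concerns all estimators. We call a subset of $L_2$ *σ-precompact* if countably many compact sets cover it.

**Theorem 3** *Let $\mathcal F\subset L_2(\mathcal X)$ and $\mathcal G\subset L_2(\mathcal Y)$ be analytic sets that consist of bounded functions and contain all $C^\infty$ functions on the respective cubes. The following are equivalent.*

*(i) Some estimator is consistent at every law in $\mathcal P_\Phi(\mathcal F,\mathcal G)$.*

*(ii) $\mathcal F$ and $\mathcal G$ are σ-precompact.*

*(iii) There are kernels $k_{\mathcal X,n},k_{\mathcal Y,n}$ and coefficients $\varepsilon_n$, determined by $\mathcal F$, $\mathcal G$ and $n$, for which kernel CCA is consistent at every law in $\mathcal P(\mathcal F,\mathcal G)$.*

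*The implication from (ii) to (iii) holds for arbitrary subsets of $L_2$.*

No common bound on the functions is assumed. Condition (ii) holds for the union of all Hölder classes, so a single sequence of kernels serves for all Hölder canonical functions.

Condition (ii) fails for $C[0,1]$. Otherwise Baire's theorem would make a ball of $C[0,1]$ precompact in $L_2$, which the functions $\cos\pi jx$ exclude. Taking $\Phi(t)=t\log_+t$ gives the following consequence.

**Corollary 4** *No estimator is consistent at all laws on $[0,1]^2$ that have uniform marginals, finite mutual information, and a continuous canonical pair that is unique up to sign.*

The requirement $\Phi(t)=o(t^2)$ cannot be relaxed to $\Phi(t)=t^2$. That choice gives finite mean square contingency, the sufficient condition for compactness in Fukumizu et al. (2007), and then no restriction on the functions is needed (see the end of Section 5). Their condition is thus the exact boundary on this scale of integrability conditions.

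Several ingredients of our proofs are classical. The selection of a least-norm solution by a vanishing penalty is a basic principle of Tikhonov regularization (Attouch, 1996; see Babii and Florens, 2020, for unidentified linear models). Random limits of sample eigenvectors at a multiple eigenvalue go back to Anderson (1963). The link between consistent estimation and Baire classes is due to Le Cam and Schwartz (1960), and our use of analytic sets follows Kechris (1977). Colbrook et al. (2024) prove impossibility results in a related spirit for spectra of Koopman operators.

## 4. Examples

*Shared variables.* Suppose $a(X)=b(Y)=Z$ for unknown smooth maps $a,b$ on cubes, where $Z$ has infinite support. Recovering such a variable is the aim of common manifold learning (Lederman and Talmon, 2018; Dietrich et al., 2020). With Matérn kernels, every smooth function of $Z$ gives an element of $\mathcal S$. Thus $\rho=1$, $\dim\mathcal S=\infty$, and $V_{YX}$ is not compact.

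By Theorem 1(b), for every $m$ and every $\varepsilon_n\to0$, kernel CCA approaches the first $m$ kernel principal components of the space of shared functions. No assumption is needed on the parts of $X$ and $Y$ that are not shared. When $Y=X$ and the kernels agree, which is the noncompact example of Fukumizu et al. (2007), the limit is ordinary kernel PCA.

*Mismatched pairs.* Replace the preceding law by $\theta P_{XY}+(1-\theta)P_X\otimes P_Y$ with $0<\theta<1$. This leaves $B$ unchanged and multiplies $C$ by $\theta$, so the principal solutions stay the same. If $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$, kernel CCA still finds them, however small the fixed fraction $\theta$ of correct pairs.

*Tail dependence.* Let $X$ and $Y$ be continuous real variables. The standardized indicators of their lower $s$-tails converge weakly to zero as $s\to0$, while their correlation tends to the coefficient of tail dependence. If that coefficient is positive, as for the bivariate Student laws, and the RKHS are dense in $L_2$, then $V_{YX}$ is not compact (compare Beare, 2010). The laws in the proof of Theorem 3 have a similar concentration of dependence on small sets.

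## 5. Proof of the Main Theorems

### 5.1 Preliminary Lemmas

The first lemma is the central limit theorem for sample covariance operators (Dauxois et al., 1982). It applies because $(k_{\mathcal X}(\cdot,X),k_{\mathcal Y}(\cdot,Y))$ has a finite fourth moment under Eq. (1).

**Lemma 5** *In Hilbert–Schmidt norm, $\widehat B-B$ and $\widehat C-C$ are $O_p(n^{-1/2})$, and $W_n=\sqrt n(\widehat Q-Q)$ converges in law to a centered Gaussian operator $W$. The variables $W[h]$ have the same covariances as the variables*

$$q_h(X,Y)=\tfrac\rho2\{f_0(X)^2+g_0(Y)^2\}-f_0(X)g_0(Y),$$

*where $f_0,g_0$ are the centered components of $h$.*

A noncompact $V_{YX}$ is not a norm limit of operators of finite rank, so we do not try to estimate it. We instead magnify the top of the spectrum by the factor $1/\varepsilon_n$:

$$\frac{\rho B_n-\widehat C}{\rho\varepsilon_n}=I+K_n+R_n,\qquad K_n=\frac{\widehat Q-Q}{\rho\varepsilon_n},\quad R_n=\frac{Q}{\rho\varepsilon_n}. \tag{3}$$

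Kernel CCA minimizes this form over $B_n$-orthonormal tuples. The next lemma, which is deterministic, identifies the limit of such problems.

**Lemma 6** *Let $B\ge0$ and $K$ be compact self-adjoint operators on a Hilbert space, with $B$ injective or $K=0$. Let $\mathcal S$ be a closed subspace containing a $B$-orthonormal $m$-tuple. Let $\mathcal H_n$ be closed subspaces, and let $B_n,K_n,R_n$ be bounded self-adjoint operators with $R_n\ge0$, $\|B_n-B\|\to0$ and $\|K_n-K\|\to0$. Assume:*

*(A) Every $h\in\mathcal S$ is the norm limit of some $h_n\in\mathcal H_n$ with $R_n[h_n]\to0$.*

*(B) If, along a subsequence, $h_n\in\mathcal H_n$ converges weakly and $R_n[h_n]$ is bounded, then the limit is in $\mathcal S$.*

*Let $\mathbf h_n$ minimize $(I+K_n+R_n)[\mathbf h]$ over $B_n$-orthonormal $m$-tuples in $\mathcal H_n$. Then $R_n[\mathbf h_n]\to0$. Moreover, every subsequence of $(\mathbf h_n)$ has a further subsequence converging in norm to a minimizer of $(I+K)[\mathbf h]$ over $B$-orthonormal $m$-tuples in $\mathcal S$.*

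**Proof** There is $\kappa\ge0$ with $K+\kappa B\ge-\frac14I$. This is clear if $K=0$. If $B$ is injective and no such $\kappa$ exists, choose unit vectors $x_i$ with $K[x_i]+iB[x_i]<-\frac14$. Then $B[x_i]\to0$, so $x_i\to0$ weakly, and compactness gives $K[x_i]\to0$, a contradiction. Hence, for large $n$,

$$I+K_n\ge\tfrac12I-\kappa B_n. \tag{4}$$

Let $\mathbf u$ be any $B$-orthonormal tuple in $\mathcal S$, and approximate its entries as in (A). The $B_n$-Gram matrix of the approximations tends to the identity. Multiplying by its inverse square root gives $B_n$-orthonormal tuples $\mathbf u_n\to\mathbf u$ in $\mathcal H_n$. Since $R_n[\cdot]^{1/2}$ is a seminorm, $R_n[\mathbf u_n]\to0$. Therefore

$$\limsup_n\,(I+K_n+R_n)[\mathbf h_n]\le(I+K)[\mathbf u]. \tag{5}$$

By Eqs. (4) and (5), both $\mathbf h_n$ and $R_n[\mathbf h_n]$ are bounded. Pass to a subsequence with weak limit $\mathbf h$. Its entries lie in $\mathcal S$ by (B). Compactness of $B$ and $K$ shows that $\mathbf h$ is $B$-orthonormal and that $K_n[\mathbf h_n]\to K[\mathbf h]$. Weak lower semicontinuity of the norm and Eq. (5) then show that $\mathbf h$ is a minimizer.

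Finally, Eq. (5) with $\mathbf u=\mathbf h$ gives $\limsup(I+R_n)[\mathbf h_n]\le I[\mathbf h]$ along the subsequence. Thus $R_n[\mathbf h_n]\to0$ and $I[\mathbf h_n]\to I[\mathbf h]$, which turns weak convergence into norm convergence. ∎

### 5.2 A Family of Laws with Hidden Canonical Functions

This subsection prepares the negative part of Theorem 3. Norms and inner products are those of $L_2$. Fix $M$, and let

$$\mathcal U=\Big\{f\in L_2(\mathcal X):\ \int f=0,\ \|f\|\le1,\ \|f\|_\infty\le M\Big\}.$$

This set is closed, bounded and convex, hence weakly compact.

Take a smooth $\beta\ge0$ supported in $(0,1)$ with $\int\beta^2=1$, and put $b=\|\beta\|_\infty$. Let $I_j\subset[0,\frac12]$ be disjoint intervals, with lengths $\ell_j$ to be chosen. Let $\beta_j$ be the copy of $\beta$ on $I_j$, rescaled to unit norm, and let $\gamma_j=\int\beta_j\le\ell_j^{1/2}$. Using first coordinates, define

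$$u_j(x)=\beta_j(x_1)-\gamma_j,\qquad v_j(y)=\beta_j(y_1)-\gamma_j .$$

Both sequences are orthogonal projections of orthonormal sequences. They converge weakly to zero, and their norms tend to one. Fix also a smooth $g$ supported in $\{y_1>\frac12\}$, with mean zero and norm one. It is orthogonal to every $v_j$.

For $t\in[0,2]^{\mathbb N}$ let $T_t=\sum_jt_j\langle v_j,\cdot\rangle u_j$. By Bessel's inequality, $\|T_t\|\le2$, and $T_t$ and $T_t^*$ are strongly continuous in $t$ for the product topology. For $f\in\mathcal U$ put

$$p_{t,f}(x,y)=1+\theta\Big\{\sum_jt_ju_j(x)v_j(y)+f(x)\,(g-T_t^*f)(y)\Big\},$$

$$D_{t,f}=T_t^*(I-f\otimes f)T_t\ge0 .$$

**Lemma 7** *The numbers $\theta>0$ and $\ell_j$ can be chosen so that every $p_{t,f}$ is the density of a law $P_{t,f}$ with uniform marginals, $p_{t,f}\ge\frac12$ and $\int\Phi(p_{t,f})<\infty$. The law is continuous in total variation as a function of $(t,f)$, with the norm topology on $f$.*

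*If $t$ has finite support and $f_i\to\bar f$ weakly in $\mathcal U$, then $D_{t,f_i}\to D_{t,\bar f}$ in norm, and $P^n_{t,f_i}(\mathcal E)\to P^n_{t,\bar f}(\mathcal E)$ for each fixed $n$ and each event $\mathcal E$.*

**Proof** We have $\sum_j\gamma_j\beta_j\le b$, $\sum_j\gamma_j^2\le1$ and $|\langle u_j,f\rangle|\le M\gamma_j$. It follows that $|T_t^*f|\le2M(b+1)$, and that $\sum_jt_ju_jv_j$ differs from $\sum_jt_j\beta_j(x_1)\beta_j(y_1)$ by at most $4b+2$. So for a small $\theta$, independent of $t$, $f$ and the lengths,

$$\frac12\le p_{t,f}\le\frac32+2\theta b^2\sum_j\ell_j^{-1}1_{I_j}(x_1)1_{I_j}(y_1).$$

Since $\Phi(s)=o(s^2)$, we can choose lengths with $\sum_j\ell_j^2\,\Phi(\frac32+2\theta b^2/\ell_j)<\infty$.

The series defining $p_{t,f}$ converges in $L_1$ uniformly in $t$, because $\|u_j\|_1\|v_j\|_1\le4\ell_j$. Together with the continuity of $(t,f)\mapsto T_t^*f$, this gives continuity in total variation. The marginals are uniform because all factors inside the braces have mean zero.

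If $t$ has finite support, then $T_t^*f_i\to T_t^*\bar f$ in norm. This gives the convergence of $D_{t,f}=T_t^*T_t-T_t^*f\otimes T_t^*f$. It also shows that $p_{t,f_i}\to p_{t,\bar f}$ weakly in $L_2(\mathcal X\times\mathcal Y)$. The $n$-th tensor powers are bounded and converge against product functions, so they too converge weakly. Testing against $1_{\mathcal E}$ completes the proof. ∎

**Lemma 8** *Suppose $\|D_{t,f}\|\le1$.*

*(a) If $\|f\|=1$ and $I-D_{t,f}$ is injective, then $\rho_*(P_{t,f})=\theta$ and $\mathcal M_*(P_{t,f})=\{\pm(f,g)\}$.*

*(b) If $\|f\|<1$ and $\mathcal N(I-D_{t,f})$ is spanned by a unit vector $w$, then $\rho_*(P_{t,f})=\theta$. The canonical pair is unique up to sign and proportional to $(T_tw,\ w+\langle f,T_tw\rangle g)$. It is smooth if $t$ has finite support.*

**Proof** Write a mean-zero function of $y$ as $\psi=cg+w$ with $w\perp g$, and put $s=\langle f,T_tw\rangle$. Since $T_tg=0$,

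$$E[\psi(Y)\mid X=\cdot\,]=\theta\{T_tw+(c-s)f\}.$$

Expanding the square gives

$$\|\psi\|^2-\theta^{-2}\big\|E[\psi(Y)\mid X=\cdot\,]\big\|^2=(I-D_{t,f})[w]+(1-\|f\|^2)(c-s)^2. \tag{6}$$

Both terms on the right are nonnegative, so $\rho_*\le\theta$. A unit vector $\psi$ belongs to a pair with correlation $\theta$ exactly when both terms vanish, and its partner is then $T_tw+(c-s)f$. In case (a) this means $w=0$. In case (b) it means $w\in\mathcal N(I-D_{t,f})$ and $c=s$. Vectors in this null space lie in $\mathcal R(T_t^*)$. They therefore have mean zero, are orthogonal to $g$, and are smooth if $t$ has finite support. ∎

### 5.3 Proof of the Theorems

**Proof of Theorem 1** We apply Lemma 6 to Eq. (3) with $\mathcal H_n=\mathcal H$. Condition (A) holds with $h_n=h$. Condition (B) holds because boundedness of $R_n[h_n]$ implies $Q[h_n]\to0$, and $Q[\cdot]$ is weakly lower semicontinuous.

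(a) By Lemma 5, $K_n=W_n/(\rho\sqrt n\,\varepsilon_n)$ is tight in the Hilbert–Schmidt space. Given $\delta>0$, choose a compact set $\mathcal K$ in that space and numbers $\delta_n\to0$ such that

$$\Omega_n=\{K_n\in\mathcal K,\ \|B_n-B\|\le\delta_n\}$$

has probability at least $1-\delta$ for large $n$. Select an arbitrary outcome from each $\Omega_n$. Every subsequence has a further subsequence on which $K_n$ converges, and Lemma 6 applies there. Hence $\mathrm{dist}(\widehat h_{n,j},\mathcal M)$ and $R_n[\widehat{\mathbf h}_n]$ tend to zero for the selected outcomes. As the selection was arbitrary, the convergence is uniform on $\Omega_n$, and so it holds in probability. The same argument shows that the first $m$ sample eigenvalues $\widehat C[\widehat h_{n,j}]$ tend to $\rho>0$.

(b) If $\sqrt n\,\varepsilon_n\to\infty$, replace $K_n\in\mathcal K$ by $\|K_n\|\le\delta_n$ in the definition of $\Omega_n$. Then $K=0$, and the limits in Lemma 6 belong to $\mathcal M_m$.

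If $\rho=1$, split Eq. (3) differently, with $K_n=0$ and $R_n=\widehat Q/\varepsilon_n$. Here $\widehat Q[h]=\frac12\widehat{\mathrm{Var}}[f(X)-g(Y)]\ge0$. For $h\in\mathcal S$ the variable $f(X)-g(Y)$ is almost surely constant. By separability, $\widehat Q$ almost surely vanishes on all of $\mathcal S$, which gives (A). On events where $\|\widehat Q-Q\|\le\delta_n$, condition (B) follows as before. The argument of part (a) now applies.

(c) Choose signs so that $\widehat h_n\to h=(f,g)$ in probability. By Eq. (2), both sample variances are $1+O_p(\varepsilon_n)$. Their geometric mean thus differs from their arithmetic mean $\widehat B[\widehat h_n]$ by $O_p(\varepsilon_n^2)$. Consequently

$$\rho-r_n=(1+o_p(1))\,\widehat Q[\widehat h_n]+O_p(\varepsilon_n^2).$$

By the proof of (a),

$$\sqrt n\,\widehat Q[\widehat h_n]=\rho\sqrt n\,\varepsilon_nR_n[\widehat h_n]+W_n[\widehat h_n]=W_n[h]+o_p(1),$$

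and Lemma 5 gives the limit law. ∎

**Proof of Theorem 2** We construct the law as a limit of laws with finite support, at each of which the largest canonical correlation is double.

*Step 1: the laws.* Choose points $x_1,x_2,\dots$ whose kernel sections $k(\cdot,x_j)$ are linearly independent. The RKHS interpolates arbitrary values on finitely many of them. Fix $f$ in the RKHS with $f(x_1)=0$ and $f(x_2)=1$. For $j\ge3$ the signed measure

$$\nu_j=\delta_{x_j}-\delta_{x_1}-f(x_j)(\delta_{x_2}-\delta_{x_1})$$

annihilates $1$ and $f$. For a law $\mu$ on these points and numbers $\eta_j\ge0$ with $\sum_j\eta_j|\nu_j|\otimes|\nu_j|\le\frac12\mu\otimes\mu$, consider

$$\tfrac12\Delta_\mu+\tfrac12\Big(\mu\otimes\mu-\sum_j\eta_j\,\nu_j\otimes\nu_j\Big), \tag{7}$$

where $\Delta_\mu$ is the law of $(X,X)$ for $X\sim\mu$. This is a law with marginals $\mu$, and it charges every pair of atoms. For mean-zero $u,v\in L_2(\mu)$, the covariance of $u(X)$ and $v(Y)$ is $\frac12\langle u,(I-A)v\rangle$, where $A[u]=\sum_j\eta_j\nu_j(u)^2$ and $0\le A\le\frac12I$. Hence $\rho=\frac12$, and the solutions are the standardized pairs $(u,u)$ with $\eta_j\nu_j(u)=0$ for all $j$.

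Take $\pi_1=\pi_2=1$ and $0<\pi_j\le2^{-j}$ for $j\ge3$. Let $\mu_l$ be the law proportional to $\sum_{j\le l}\pi_j\delta_{x_j}$, for $3\le l\le\infty$. If $\eta_j>0$ is small enough in terms of $\pi_j$, then $\eta_j|\nu_j|\otimes|\nu_j|\le2^{-j}\mu_l\otimes\mu_l$ for all $l\ge j$. Let $P_l$ be the law in Eq. (7) with $\mu=\mu_l$ and the sum restricted to $3\le j<l$.

Under $P_\infty$ the solution is $(f,f)$, up to standardization and sign. Under $P_l$ with $l$ finite, $\mathcal H$ is the finite-dimensional space of pairs of functions on the atoms modulo constants, and $\dim\mathcal S=2$.

*Step 2: failure under $P_l$.* Fix $l<\infty$, and restrict $n$ to a subsequence with $\sqrt n\,\varepsilon_n\to0$. We claim that

$$\liminf_n\ \Pr\nolimits_{P_l}\big(|\mathrm{Corr}_{\mu_l}[\widetilde f_n,f]|<0.93\big)\ge\tfrac1{16}. \tag{8}$$

The pair $\widehat h_n$ minimizes $(\sqrt nQ+W_n+\rho\sqrt n\,\varepsilon_nI)[h]$ subject to $B_n[h]=1$. It is bounded in probability because $B$ is invertible. Comparison with multiples of elements of $\mathcal M$ gives

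$$\sqrt n\,Q[\widehat h_n]+W_n[\widehat h_n]\le\min_{h\in\mathcal M}W_n[h]+o_p(1).$$

It follows that $Q[\widehat h_n]=o_p(1)$, so $\mathrm{dist}(\widehat h_n,\mathcal M)=o_p(1)$. Substituting this back gives $\sqrt n\,Q[\widehat h_n]=o_p(1)$ and $W_n[\widehat h_n]=\min_{\mathcal M}W_n+o_p(1)$.

Let primes refer to the validation sample. With probability tending to one, the validation correlation of $\widehat h_n$ is at least

$$\widehat C'[\widehat h_n]\big/\widehat B'[\widehat h_n]=\rho-n^{-1/2}\big(W_n'[\widehat h_n]+o_p(1)\big)>0.$$

On this event, rescale both components of $\widetilde h_n=(\widetilde f_n,\widetilde g_n)$ to unit validation variance. Then $\widetilde h_n$ is bounded in probability, and its validation correlation is $\rho-\widehat Q'[\widetilde h_n]$. The hypothesis gives

$$\sqrt n\,Q[\widetilde h_n]+W_n'[\widetilde h_n]\le W_n'[\widehat h_n]+o_p(1).$$

Thus every subsequential limit in law $(W,W',\widehat h,\widetilde h)$ satisfies

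$$\widehat h,\widetilde h\in\mathcal M,\qquad W[\widehat h]=\min_{\mathcal M}W,\qquad W'[\widetilde h]\le W'[\widehat h], \tag{9}$$

where $W$ and $W'$ are independent and identically distributed.

Parametrize $\mathcal M$ by the pairs $h_\alpha$ with both components equal to $u\cos\alpha+v\sin\alpha$. Here $u$ is the standardization of $f$, and $u,v$ are orthonormal with mean zero. Then

$$W[h_\alpha]=\xi_0-\xi\cdot(\cos2\alpha,\sin2\alpha),$$

where $\xi$ is a centered Gaussian vector in the plane. Define $\xi'$ in the same way from $W'$.

We have $\xi\ne0$ almost surely. Otherwise $\xi$ would have zero covariance, and by Lemma 5 the mean-zero function

$$\tfrac12\{u(x)v(x)+u(y)v(y)\}-u(x)v(y)-v(x)u(y)$$

would vanish at all pairs of atoms. Taking $x=y$ gives $uv=0$. Taking next $x$ and $y$ with $u(x)\ne0$ and $v(y)\ne0$ gives a contradiction.

By symmetry, the argument of $\xi$ lies in $[\frac\pi2,\frac{3\pi}2]$ with probability at least $\frac12$. Divide this interval into four equal arcs. By the Cauchy–Schwarz inequality, the arguments of $\xi$ and $\xi'$ fall in the same arc with probability at least $\frac1{16}$.

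Let $\widehat\alpha$ and $\widetilde\alpha$ be the parameters of $\widehat h$ and $\widetilde h$. By Eq. (9), $2\widehat\alpha$ is the argument of $\xi$, and $2\widetilde\alpha$ is at least as close as $2\widehat\alpha$ to the argument of $\xi'$. On the event above, therefore, $2\widetilde\alpha\in[\frac\pi4,\frac{7\pi}4]$ modulo $2\pi$. This gives $|\cos\widetilde\alpha|\le\cos\frac\pi8<0.93$, and the portmanteau theorem proves Eq. (8).

*Step 3: passage to $P_\infty$.* Once $P_l$ is fixed, choose $n_l>n_{l-1}$ at which the probability in Eq. (8) exceeds $\frac1{16}-2^{-l}$. Then choose $\eta_l,\pi_{l+1}>0$ so small that $P_{l+1}$ is within $2^{-l}/n_l$ of $P_l$ in total variation. The laws of $2n_l$ observations under $P_l$ and $P_\infty$ differ by at most $2^{2-l}$. So the same event has probability at least $\frac1{16}-o(1)$ under $P_\infty$.

For any law $\mu$,

$$\mathrm{Var}_\mu[f]\,\big(1-\mathrm{Corr}_\mu[\widetilde f_n,f]^2\big)=\min_{a,c}\int(f-a-c\widetilde f_n)^2d\mu .$$

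We have $\mu_\infty\ge(1-2^{-l})\mu_l$ and $\mathrm{Var}_{\mu_l}[f]\to\mathrm{Var}_{\mu_\infty}[f]>0$. For large $l$, the event in Eq. (8) therefore implies $|\mathrm{Corr}_{\mu_\infty}[\widetilde f_{n_l},f]|\le0.95$. ∎

**Proof of Theorem 3** Clearly (iii) implies (i).

*(ii) implies (iii).* Let $(e_j)$ and $(e_j')$ be the tensor cosine bases of $L_2(\mathcal X)$ and $L_2(\mathcal Y)$, which are uniformly bounded. For $h=(f,g)$ put $|h|_j^2=\frac12(\langle f,e_j\rangle^2+\langle g,e_j'\rangle^2)$. Cover $\mathcal F\times\mathcal G$ by increasing compact sets $\mathcal C_l$, and choose $j_1<j_2<\cdots$ such that $\sum_{j\ge j_l}|h|_j^2\le2^{-l}$ on $\mathcal C_l$. The weights $a_j=1+\#\{l:j_l\le j\}$ increase to infinity and satisfy $a_j\le j+1$. Moreover,

$$\|h\|^2:=\sum_ja_j|h|_j^2=\sum_j|h|_j^2+\sum_l\sum_{j\ge j_l}|h|_j^2$$

is finite on $\mathcal F\times\mathcal G$. Let $\mathcal H$ be the Hilbert space with this norm. It embeds compactly in $L_2(\mathcal X)\times L_2(\mathcal Y)$. With $J_n=\lceil n^{1/5}\rceil$, take

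$$k_{\mathcal X,n}(x,x')=\sum_{j\le J_n}\frac{e_j(x)e_j(x')}{a_j},\qquad k_{\mathcal Y,n}(y,y')=\sum_{j\le J_n}\frac{e_j'(y)e_j'(y')}{a_j},\qquad\varepsilon_n=\frac1{a_{J_n}}.$$

The corresponding space of pairs is a subspace $\mathcal H_n$ of $\mathcal H$ with the same norm. Let $\Pi_n$ be the projection onto it.

Fix $P\in\mathcal P(\mathcal F,\mathcal G)$. Define $B$, $C$, $Q=\rho_*B-C$ and $\mathcal S=\mathcal N(Q)$ on $\mathcal H$ as before, now without removing $\mathcal N(B)$. The operators are compact because the marginal densities are bounded. By assumption $Q\ge0$, and $\mathcal S$ contains a vector with $B[h]=1$.

Extend the sample operators by zero on $\mathcal H_n^\perp$. Each of their $O(J_n^2)$ matrix entries has mean squared error $O(1/n)$, uniformly. Hence

$$\|\widehat B-\Pi_nB\Pi_n\|+\|\widehat C-\Pi_nC\Pi_n\|=O_p(J_n/\sqrt n)=o_p(\varepsilon_n). \tag{10}$$

Thus $B_n\to B$ in probability. Eq. (3) holds for quadratic forms on $\mathcal H_n$, with $\rho=\rho_*$ and $K_n=(\widehat Q-\Pi_nQ\Pi_n)/(\rho_*\varepsilon_n)=o_p(1)$. Condition (B) holds as in Theorem 1. For $h\in\mathcal S$ we have $Qh=0$, so

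$$Q[\Pi_nh]=Q[h-\Pi_nh]\le c_P\sum_{j>J_n}|h|_j^2\le c_P\,\varepsilon_n\|h-\Pi_nh\|^2=o(\varepsilon_n)$$

for a constant $c_P$. This is condition (A). Apply Lemma 6 with $K=0$ and $m=1$, as in the proof of Theorem 1. The distance in $\mathcal H$ from $\widehat h_n$ to $\{h\in\mathcal S:B[h]=1\}$ tends to zero in probability. After centering, that set lies in $\mathcal M_*(P)$, which proves consistency.

*(i) implies (ii).* Suppose an estimator is consistent on $\mathcal P_\Phi(\mathcal F,\mathcal G)$, and let $\widehat f_n$ now denote its first component, centered. By symmetry it suffices to derive a contradiction when $\mathcal F$ is not σ-precompact.

Let $\mathcal F_M$ be the set of standardizations of nonconstant elements of $\mathcal F$ that are bounded by $M$ after standardization. It is analytic. Since $\mathcal F\subset\mathbb R+\mathbb R\cdot\bigcup_{M\in\mathbb N}\mathcal F_M$, some $\mathcal F_M$ is not σ-precompact. Use this $M$ in Section 5.2. Lemma 9 in the Appendix gives a complete metric space $Z$ and a continuous map $z\mapsto f_z\in\mathcal F_M$ under which no nonempty open set has a precompact image. Put

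$$\Gamma_0=\{(t,z):\ t\text{ has finite support and }\|D_{t,f_z}\|<1\}.$$

Its closure $\Gamma$ in $[0,2]^{\mathbb N}\times Z$ is a nonempty complete metric space.

*Step 1: a generic point of $\Gamma$ gives a law in the model.* The operator $D_{t,f_z}$ is strongly continuous in $(t,z)$, so its norm is at most one on $\Gamma$. Let $(\psi_i)$ be dense in $L_2(\mathcal Y)$. For positive integers $i$ and $q$, the set of points of $\Gamma$ with

$$\mathrm{dist}\big(\psi_i,\mathcal R(I-D_{t,f_z})\big)<1/q$$

is open and contains $\Gamma_0$. On the intersection $\Gamma_1$ of these dense open sets, the self-adjoint operator $I-D_{t,f_z}$ has dense range and is therefore injective. By Lemmas 7 and 8(a), the law $P_{t,f_z}$ then belongs to $\mathcal P_\Phi(\mathcal F,\mathcal G)$ and has canonical pair $(f_z,g)$. Thus

$$|\langle\widehat f_n,f_z\rangle|\to1\ \text{ in probability under }P_{t,f_z},\qquad(t,z)\in\Gamma_1. \tag{11}$$

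Let $O_q$ be the set of $(t,z)\in\Gamma$ such that

$$P_{t,f_z}^n\big(|\langle\widehat f_n,f_z\rangle|<1/q\big)>1-1/q\quad\text{for some }n\ge q.$$

It is open, by continuity in total variation and Fatou's lemma. We show that it is dense. Baire's theorem will then give a point of $\Gamma_1\cap\bigcap_qO_q$, contradicting Eq. (11).

Fix $(t,z)\in\Gamma_0$, an integer $r$ beyond the support of $t$, and an open neighborhood $U$ of $z$. It suffices to find $(t',z')\in O_q$ with $z'\in U$ and $t_j'=t_j$ for $j\le r$.

*Step 2: a weak limit that has lost norm.* Write $f=f_z$. Choose $0<\delta<1/(4q)$ such that $\|D_{t,f'}\|<1$ for all $f'\in\mathcal U$ within distance $\delta$ of $f$. Shrink $U$ so that its image lies within this distance of $f$. The image is not precompact, so there are $z_i\in U$ such that $f_{z_i}$ converges weakly, but not in norm, to some $\bar f\in\mathcal U$. Since $\|f_{z_i}\|=1$, we have $\|\bar f\|<1$. Also $\|\bar f-f\|\le\delta$, so $\|D_{t,\bar f}\|<1$.

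*Step 3: a law whose canonical function is nearly orthogonal to $f$.* For $J>r$ let $t(J,\tau)$ be $t$ with its $J$-th coordinate replaced by $\tau$. Since $T_tv_J\to0$ and $\langle u_J,\bar f\rangle\to0$, we have $D_{t(J,2),\bar f}[v_J]\to4$. For large $J$ there is therefore a smallest $\tau_J\in(0,2)$ with $\|D_{t(J,\tau_J),\bar f}\|=1$. Abbreviate the operators at this parameter by $T_J$ and $D_J$.

The operator $D_J$ has finite rank, so $1$ is an eigenvalue. On $v_J^\perp$ its quadratic form equals that of $D_{t,\bar f}$. The eigenspace thus meets $v_J^\perp$ only in zero, and is spanned by one unit vector $w_J$. By Lemmas 7 and 8(b), the law $P_{t(J,\tau_J),\bar f}$ has a unique canonical pair, which is smooth, and it belongs to $\mathcal P_\Phi(\mathcal F,\mathcal G)$. Its canonical function of $x$ is $\varphi_J=T_Jw_J/\|T_Jw_J\|$, where $\|T_Jw_J\|^2\ge D_J[w_J]=1$.

As $J\to\infty$, $t(J,\tau_J)\to t$ in the product topology. For every $\psi$ it follows that

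$$\langle w_J,(I-D_{t,\bar f})\psi\rangle=\langle w_J,(D_J-D_{t,\bar f})\psi\rangle\to0 .$$

Since $I-D_{t,\bar f}$ is onto, $w_J\to0$ weakly. As $T_J^*f\to T_t^*f$ in norm, we obtain $\langle\varphi_J,f\rangle\to0$.

Fix $J$ with $|\langle\varphi_J,f\rangle|<1/(2q)$. By consistency at $P_{t(J,\tau_J),\bar f}$, there is $n\ge q$ such that the event

$$\mathcal E=\big\{\|\widehat f_n\|<2,\ |\langle\widehat f_n,f\rangle|<1/(2q)\big\}$$

has probability greater than $1-1/q$ under that law.

*Step 4: return to $\Gamma_0$.* Keep $n$ fixed. By continuity in total variation, the last bound persists under $P_{t',\bar f}$, where $t'=t(J,\tau)$ and $\tau$ is slightly smaller than $\tau_J$. The minimality of $\tau_J$ gives $\|D_{t',\bar f}\|<1$. By Lemma 7, for large $i$,

$$\|D_{t',f_{z_i}}\|<1\qquad\text{and}\qquad P_{t',f_{z_i}}^n(\mathcal E)>1-1/q .$$

On $\mathcal E$ we have $|\langle\widehat f_n,f_{z_i}\rangle|<1/(2q)+2\delta<1/q$. Hence $(t',z_i)\in\Gamma_0\cap O_q$, as required. ∎

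It remains to justify the remark after Corollary 4. Suppose the marginals are uniform, $\rho_*>0$ and $\int p^2<\infty$. Use the kernels above with $a_j=j$. Eq. (10) and $\varepsilon_n\|\widehat h_n\|^2\le1$ give $B[\widehat h_n]\le1+o_p(1)$. Comparison with finite cosine sums gives $C[\widehat h_n]\ge\rho_*-o_p(1)$. Since $p$ is a Hilbert–Schmidt kernel, the covariance is weakly continuous on bounded subsets of $L_2\times L_2$. Every weak limit of centered pairs obeying these two bounds therefore lies in $\mathcal M_*(P)$. Their norms then converge, so the convergence is strong, and the estimator is consistent.

## 6. Concluding Remarks

Consistency of kernel CCA does not require compactness of the dependence. Under Eq. (1), the existence of a solution in the RKHS with positive correlation is enough, because the penalty supplies the compactness that the operator lacks. In the setting of Theorem 3, a restriction of this kind on the functions is necessary for every method, and every sufficient restriction can be expressed through kernels.

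The results also bear on the choice of $\varepsilon_n$. The order $n^{-1/2}$ is the fastest decay that is safe in general, and it gives root-$n$ inference for $\rho$ when the solution is unique. Slower decay selects the principal solutions when there are many. Theorem 2 concerns the worst case over laws, and does not exclude faster decay or successful validation when $V_{YX}$ is compact.

Several questions remain. We have not derived rates for the functions, which would require quantitative information on the spectrum near $\rho$. The necessity part of Theorem 3 is proved only for classes of bounded functions that contain the smooth ones. Finally, the kernels in Theorem 3 vary with $n$, and it would be useful to know how much of the result can be achieved by varying only the width of a Gaussian kernel.

## Appendix A. A Lemma on Analytic Sets

A nonempty subset of a complete separable metric space is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, and the class is closed under continuous images and under intersection with Borel sets (Kechris, 1995). The following reduction is standard (compare Kechris, 1977).

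**Lemma 9** *Let $\mathcal A\subset L_2$ be analytic and not σ-precompact. There are a nonempty complete metric space $Z$ and a continuous map $F:Z\to\mathcal A$ under which no nonempty open set has a precompact image.*

**Proof** Let $F:\mathbb N^{\mathbb N}\to\mathcal A$ be continuous and onto. Let $O$ be the union of those sets in a countable base whose images are σ-precompact. Then $F(O)$ is σ-precompact, so the closed set $Z=\mathbb N^{\mathbb N}\setminus O$ is nonempty. If $U$ is a basic open set and $F(U\cap Z)$ is precompact, then $F(U)\subset F(U\cap Z)\cup F(O)$ is σ-precompact. Hence $U\subset O$, and $U\cap Z$ is empty. ∎
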